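\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,float,algorithm,algpseudocode,geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\overline{\eta}}
\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FDP}{FDP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{The price of adversarial robustness for\\ multiple testing in polynomial time}
\author{Claude}
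\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
False discovery control for the coordinates of a high-dimensional mean is studied when a fraction $\eb<1/2$ of the $n$ observations is adversarially contaminated. Suppose that $d^{1-\beta}$ of $d$ locally dependent coordinates have non-zero mean, and let $\rho=\log(d)/n$. We construct polynomial-time procedures that control the false discovery proportion in finite samples. If $d$ is superpolynomial in $n$, or an integer power of $n$, they find almost all means of size $\max\{\rho^{1/2},\eb^{1/2}\rho^{\max(1-\beta,1/2)/2}\}$, up to a factor $\rho^{o(1)}$. Two moments suffice for $\beta\le1/2$, and three otherwise. We prove a low-degree lower bound with the same exponent, although exhaustive search reaches $\rho^{1/2}$. In this sense, robustness is free for efficient procedures up to the contamination level $\rho^{\min(\beta,1/2)}$, and no further. The main tool is a filter based on entrywise products of covariance matrices.
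\end{abstract}

\section{Introduction}

Much is now known about estimating a mean when an adversary may inspect the sample and replace a fraction $\eb$ of it, cf., e.g., \cite{LRV}, \cite{DKKLMS}, \cite{LM}, and \cite{PN}. Less is known about deciding \emph{which} of its $d$ coordinates are non-zero. \cite{KP} recently proposed step-down procedures for this problem, based on coordinatewise winsorized means. With $m>2$ moments, these control the familywise error rate asymptotically, even for exponentially many hypotheses, provided that $\sqrt{n\log(d)}\,\eb^{1-1/m}\to0$. In particular, the number of contaminated observations has to be of smaller order than $\sqrt n$.

High-dimensional Gaussian approximations have since been sharpened considerably, cf.~\cite{AL} and \cite{CCKK}. The restriction on $\eb$, however, has a different origin: the adversary can bias the estimate of any given coordinate by an amount of order $\eb^{1-1/m}$. But the adversary has to use the \emph{same} observations for all hypotheses. If a small proportion of false discoveries is tolerated, as in \cite{BH}, one may therefore hope to expose the contamination by pooling information across hypotheses. A search over all subsamples indeed achieves this (Remark~\ref{rem:stat}). The question is how much of the gain is available to a procedure that can be computed.

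The present paper answers this question at the level of exponents. Suppose that $s=d^{1-\beta}$ means are non-zero, and put
\begin{equation}\label{eq:star}
\rho:=\frac{\log(d)}{n},\qquad \beta_0:=\min(\beta,1/2),\qquad
\theta_*:=\max\left\{\rho^{1/2},\ \eb^{1/2}\rho^{(1-\beta_0)/2}\right\}.
\end{equation}
In a regime that includes exponentially many hypotheses (Assumption~\ref{ass:asy}), we show the following.
\begin{enumerate}
\item A polynomial-time procedure controls the false discovery proportion for every mean vector, and finds almost all means of size $\theta_*\rho^{-\eps}$, for any fixed $\eps>0$ (Theorem~\ref{thm:upper}).
\item If the second term in $\theta_*$ dominates, then finding means of size $\theta_*\rho^{\eps}$ would solve a testing problem on which all low-degree statistics fail (Theorem~\ref{thm:lower}). The first term is unavoidable already for clean Gaussian data, cf.~\cite{ACR}.
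\end{enumerate}
Hence contamination up to the level $\eb\approx\rho^{\beta_0}$ leaves the exponent of the clean problem unchanged. For example, if $\beta=1/5$ and $\log(d)=n^{o(1)}$, then $n^{4/5}$ outliers can be tolerated at no cost in the exponent, with two moments only. Even if $49\%$ of the sample is replaced, means of size about $n^{-2/5}$ can be found in this example. The second statement is a lower bound for a restricted class of statistics. Such bounds are the usual evidence for average-case hardness, cf.~\cite{Hop}, but they do not prove that every polynomial-time algorithm fails, cf.~\cite{HW}.

False discovery control under heavy tails, without contamination, was studied by \cite{LS} and \cite{FKSZ}, among others. \cite{CSS} consider an adversary who alters test statistics instead of observations. Our procedures use the filtering idea of \cite{DKKLMS}, in the weighted form of \cite{SCV}. Filtering with the sample covariance matrix leads to the contamination term $(\eb d/(ns))^{1/2}$, which is useless in very high dimensions. The semidefinite relaxation used by \cite{BDLS} and \cite{DKLP} leads to $\eb^{1/2}\rho^{1/4}$, and corresponding barriers for sparse estimation were found by \cite{DKS} and \cite{BB}. The range $\beta\ge1/2$ of~\eqref{eq:star} is thus an adaptation of known ideas. Our main contribution is the range $\beta<1/2$. There we improve on both terms by a power of $\rho$, and show that the new exponent is the right one in the above sense.

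The closest earlier work is that of \cite{DKNS} on sparse principal component analysis with Gaussian noise and small adversarial perturbations of every entry. The quantity $(t/n)(d/s)^{1/t}$, with $d\gtrsim n^t$, which drives our bounds, appears in their sum-of-squares and low-degree results. Our model requires different arguments on both sides. For the upper bound, entire observations are arbitrary, the dependence on $\eb$ matters, and the running time must stay polynomial as $t\to\infty$. We achieve this by filtering with entrywise products of $t$ block covariance matrices; entrywise products of rows were used for the semirandom planted clique problem by \cite{BBKS}. For the lower bound, the clean observations cannot be perturbed at all, so that the moments of pure noise cannot be matched as in \cite{DKS} or \cite{DGKL}. Our adversary instead makes all observations look exchangeable, by correlating the replaced ones with the clean noise. That such adaptivity can matter was shown by \cite{CHLLN} for global testing.

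Section~\ref{sec:upper} contains the procedures and their guarantees, and Section~\ref{sec:lower} the lower bound. Proofs are given in Appendices~\ref{app:aux}--\ref{app:lower}.

\section{False discovery control under contamination}\label{sec:upper}

\subsection{Observational setting}

Let $X_1,\dots,X_n$ be i.i.d.~in $\R^d$ with mean $\mu$. We test
\[
\mathsf H_{0,j}:\mu_j=0\qquad\text{vs.}\qquad \mathsf H_{1,j}:\mu_j\neq0,\qquad j\in[d]:=\{1,\dots,d\},
\]
on the basis of vectors $\tilde X_1,\dots,\tilde X_n$ such that
\begin{equation}\label{eq:cont}
|\{i\in[n]:\tilde X_i\neq X_i\}|\le\eb n
\end{equation}
for a known $\eb\in(0,1/2)$. The adversary may know the distribution and the clean sample, and may randomize. \emph{Throughout, $n\ge30$ and $8\log(d)\le n\le d$.} For a set $R\subseteq[d]$ of rejected hypotheses and $\theta>0$, let
\[
\FDP(R):=\frac{|\{j\in R:\mu_j=0\}|}{|R|\vee1},\qquad S_\theta:=\{j\in[d]:|\mu_j|\ge\theta\}.
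\]
A graph on $[d]$ is a \emph{dependency graph} for $X_1$ if any two disjoint sets of coordinates with no edge between them are independent.

\begin{assumption}\label{ass:set}
The $X_i$ are i.i.d., and $\max_j\E|X_{1,j}-\mu_j|^m\le1$ for some $m\in[2,3]$. For some $\kappa\in[d]$, there is a dependency graph for $X_1$ all of whose degrees are smaller than $\kappa$. The observations satisfy~\eqref{eq:cont}.
\end{assumption}

Any known moment bound can be reduced to $1$ by scaling. Our procedures use $\kappa$, but not the graph. Some restriction on the dependence is needed for pooling, because $s$ copies of one coordinate are no more informative than that coordinate. Our bounds are non-asymptotic, and we evaluate them in the following regime.

\begin{assumption}\label{ass:asy}
We have $n\to\infty$, $\limsup\eb<1/2$, and $\log(d)\le n^{1-a}$ for a fixed $a>0$. The integers $s$ and $\kappa$ satisfy $s=d^{1-\beta+o(1)}$ for a fixed $\beta\in(0,1)$, $\kappa=d^{o(1)}$, and $\kappa n=o(s)$. There are positive integers $t_n$ with $\rho^{-t_n}=d^{1+o(1)}$.
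\end{assumption}

If $\log(d)/\log(n)\to\infty$, the condition $\kappa n=o(s)$ is automatic, and one can take $t_n=\lfloor\log(d)/\log(1/\rho)\rfloor$. The last condition also holds if $d=n^{t+o(1)}$ for a fixed integer $t$.

\subsection{Winsorization, block covariances, filtered means}

Let $\phi_M(x):=\max\{-M,\min(x,M)\}$ act coordinatewise, and set
\[
Y_i:=\phi_M(\tilde X_i),\qquad \nu:=\E\,\phi_M(X_1),\qquad \mf e:=\frac{\eb\log(n)}{(1-2\eb)^4}.
\]
We work with two configurations of parameters, intended for $\beta\le1/2$ and $\beta>1/2$, respectively.
\begin{center}
\begin{tabular}{lll}
\toprule
 & dense configuration & sparse configuration\\
\midrule
order $t$ & any integer in $[1,\log(d)]$ & $1$\\
winsorization point $M$ & $\rho^{-1/2}$ & $\rho^{-1/4}$\\
penalty $\lambda$ & $0$ & $\rho^{1/2}/\kappa$\\
noise level $\mf N$ & $\kappa\log(d)\,[d(t/n)^t+1]$ & $\kappa$\\
minimal threshold $\mf z$ & $\rho^{1/2}$ & $\rho^{(m-1)/4}+\mf e^{1/2}\rho^{1/4}$\\
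\bottomrule
\end{tabular}
\end{center}
Let $\Lambda:=C_0^t\,\mf N$, where $C_0$ is the absolute constant from Proposition~\ref{prop:est} below. For a positive semi-definite $d\times d$ matrix $A$, put
\[
\|A\|_{\mc V}:=\max_{V\in\mc V}\tr(AV),\qquad 
\mc V:=\Big\{V\succeq0:\ \tr(V)+\lambda\sum_{j,k}|V_{j,k}|\le1\Big\}.
\]
In the dense configuration, this is the largest eigenvalue of $A$.

Fix $K:=8t$ disjoint blocks $I_1,\dots,I_K\subseteq[n]$ of size $n_0:=\lfloor n/K\rfloor$. Given weights $w\in[0,1]^n$, let $\bar Y_l(w)$ and $\bar Y(w)$ be the weighted averages of the $Y_i$ over $I_l$ and over $[n]$, with $0/0:=0$. Writing $\odot$ for the entrywise product, define
\begin{equation}\label{eq:H}
\hat\Sigma_l(w):=\frac1{n_0^2}\sum_{\substack{i,k\in I_l\\ i<k}}w_iw_k(Y_i-Y_k)(Y_i-Y_k)',\qquad
H(w):=\sum_{\substack{L\subseteq[K]\\|L|=t}}\ \bigodot_{l\in L}\hat\Sigma_l(w).
\end{equation}
For unit weights, $\hat\Sigma_l$ is the sample covariance matrix of block $l$.

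The reason for taking entrywise products is as follows. If the adversary shifts the mean of block $l$ by $a_l$, then $a_la_l'$ is dominated by roughly $\eb\,\hat\Sigma_l$. The largest eigenvalue of one covariance matrix thus bounds $\sum_ja_{l,j}^2$, but its noise level is $d/n_0$. The largest eigenvalue of a $t$-fold product bounds $\sum_j\prod_{l\in L}a_{l,j}^2$, and its noise level is only about $d/n_0^t+1$. This limits the number of coordinates that are shifted in many blocks, and a median across blocks handles the others.

\begin{algorithm}[H]
\caption{Filtered median of means, for $\eb\le1/(160\log(n))$}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde X_1,\dots,\tilde X_n$ and a configuration.
\State \textbf{Initialize:} $w\gets(1,\dots,1)$.
\While{$\|H(w)\|_{\mc V}>2\Lambda$}
\State Let $V\in\mc V$ attain $\|H(w)\|_{\mc V}$.
\State $\tau_i\gets\partial\tr(H(w)V)/\partial w_i$ for every $i$, with $V$ held fixed.
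\State $w_i\gets w_i\,(1-\tau_i/\max_{k:w_k>0}\tau_k)$ for every $i$.
\EndWhile
\State \textbf{Return:} $\hat\mu_j\gets$ the $4t$-th order statistic of $\bar Y_{1,j}(w),\dots,\bar Y_{K,j}(w)$, for $j\in[d]$.
\end{algorithmic}
\end{algorithm}

Each iteration sets a weight to zero, so there are at most $n$ of them. Every entry of $H(w)$ is an elementary symmetric polynomial in $K$ numbers. It can be computed, together with its derivatives, by the usual recursion. The running time is therefore polynomial in $n$ and $d$, \emph{with an exponent that does not depend on $t$}. Here and below, we follow the convention that eigenvalue problems and semidefinite programs are solved exactly, at a cost polynomial in their size.

For larger $\eb$, up to $1/2$, we use a costlier filter, based on the sum-of-squares relaxation of operator norms, cf.~\cite{Barak}. Let $\mc E$ be the set of linear functionals $\tilde\E$ on the polynomials of degree at most $2t$ in $\sigma\in\{-1,1\}^n$ such that $\tilde\E1=1$, and $\tilde\E f^2\ge0$ whenever $\deg(f)\le t$. For $A\in\R^{n\times d}$ with rows $A_i$ and columns $A_{\cdot j}$, put
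\begin{equation}\label{eq:tn}
\tn A:=
\begin{cases}
\max_{\tilde\E\in\mc E}\big(\sum_{j}\tilde\E(\sigma'A_{\cdot j})^{2t}\big)^{1/(2t)}&\text{in the dense configuration},\\[3pt]
\max_{V\in\mc V}\sum_{i}(A_i'VA_i)^{1/2}&\text{in the sparse configuration}.
\end{cases}
\end{equation}
This is a norm (Lemma~\ref{lem:norm}). It is computed by a semidefinite program, whose matrix variable has at most $(en/t)^t$ rows in the dense configuration. A subgradient is obtained by differentiating the objective at a maximizer.

\begin{algorithm}[H]
\caption{Filtered mean, for $1/(160\log(n))<\eb<1/2$}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde X_1,\dots,\tilde X_n$, $\eb$, and a configuration.
\State \textbf{Initialize:} $w\gets(1,\dots,1)$. Let $A(w)$ be the matrix with rows $w_i(Y_i-\bar Y(w))$.
\While{$\tn{A(w)}>12n\Lambda^{1/(2t)}/(1-2\eb)$}
\State Let $U$ be a subgradient of $\tn\cdot$ at $A(w)$.
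\State $\tau_i\gets|U_i'(Y_i-\bar Y(w))|$ for every $i$.
\State $w_i\gets w_i\,(1-\tau_i/\max_{k:w_k>0}\tau_k)$ for every $i$.
\EndWhile
\State \textbf{Return:} $\hat\mu\gets\bar Y(w)$.
\end{algorithmic}
\end{algorithm}

From now on, $\hat\mu$ is the output of Algorithm~\ref{alg:1} or~\ref{alg:2}, according to the value of $\eb$.

\begin{proposition}\label{prop:est}
There are absolute constants $C_0$ and $C_1\ge8$ such that the following holds under Assumption~\ref{ass:set}, in either configuration. With probability at least $1-1/d$,
\begin{equation}\label{eq:count}
|\{j\in[d]:|\hat\mu_j-\nu_j|\ge z/2\}|\le\mf F(z):=\mf N\times\left(\frac{C_1\mf e}{z^2}\right)^t\qquad\text{for every }z\ge C_1\mf z.
\end{equation}
\end{proposition}

\subsection{The multiple testing procedure and its guarantees}

Proposition~\ref{prop:est} bounds the number of false discoveries at all thresholds simultaneously. This suggests a step-up rule of Benjamini--Hochberg type. Because $\mf F$ is decreasing, only the thresholds $z=|\hat\mu_j|$ have to be examined.

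\begin{algorithm}[H]
\caption{Step-up procedure based on filtered means}\label{alg:3}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde X_1,\dots,\tilde X_n$, $\eb$, a configuration, and $\gamma\in(0,1)$.
\State Compute $\hat\mu$, and let $R(z):=\{j\in[d]:|\hat\mu_j|\ge z\}$.
\State \textbf{Return:} $\hat R\gets$ the largest set $R(z)$ with $z\ge C_1\mf z$ and $\mf F(z)\le\gamma|R(z)|$, or $\emptyset$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:set} hold, and fix $\gamma\in(0,1)$. In either configuration, the following two statements hold with probability at least $1-1/d$.
\begin{enumerate}
\item $\FDP(\hat R)\le\gamma$.
\item $|S_\theta\setminus\hat R|\le\gamma s$ for all $s\in[d]$ and $\theta\le1/2$ such that $|S_\theta|\ge s$ and
\begin{equation}\label{eq:power}
\theta\ge2C_1\left[\mf z+\mf e^{1/2}\left(\frac{\mf N}{\gamma s}\right)^{1/(2t)}\right].
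\end{equation}
\end{enumerate}
Under Assumption~\ref{ass:asy}, use the dense configuration with $t=t_n$ if $\beta\le1/2$. If $\beta>1/2$, use the sparse configuration and suppose that $m=3$. Then the running time is polynomial in $d$, and for every fixed $\eps>0$ the right-hand side of~\eqref{eq:power} is eventually at most $\theta_*\rho^{-\eps}$.
\end{theorem}

The first statement requires no sparsity and no minimal signal strength. It implies that the false discovery rate is at most $\gamma+1/d$. The second allows for arbitrarily many weaker signals outside $S_\theta$. The dense configuration needs only $m=2$ and does not depend on $s$.

\begin{remark}[Exhaustive search]\label{rem:stat}
Without computational constraints, signals of order $\rho^{1/2}$ suffice whenever $\kappa n=o(s)$ and $\limsup\eb<1/2$. This follows from the resilience argument of \cite{SCV}. Take $M=\rho^{-1/2}$. Call $v\in\R^d$ \emph{plausible} if there is a set of at least $(1-\eb)n$ observations, each subset $I$ of which satisfies $|\sum_{i\in I}(Y_{i,j}-v_j)|\le Cn\rho^{1/2}$ for all but $\kappa n$ coordinates $j$. For the clean sample, $v=\nu$, and fixed $I$ and $j$, this inequality fails with probability at most $d^{-2}$ if $C$ is large, by Bernstein's inequality. The coordinates split into at most $\kappa$ classes of independent ones, so a union bound shows that $\nu$ is plausible with probability at least $1-\kappa2^nd^nd^{-2n}$. Intersecting the two sets of observations shows that any two plausible vectors differ by at most $2C\rho^{1/2}/(1-2\eb)$ in all but $2\kappa n$ coordinates. It thus suffices to threshold any plausible vector.
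\end{remark}

\begin{remark}[Two samples]
Suppose that two independent samples of size $n$ satisfy Assumption~\ref{ass:set} with contamination bounds $\eb_1$ and $\eb_2$, where $\eb_1+\eb_2<1/2$. The halved differences of paired observations satisfy that assumption with $\eb=\eb_1+\eb_2$ and with $(2\kappa)\wedge d$ in place of $\kappa$. Theorem~\ref{thm:upper} hence also covers testing for equal means. One adversary may contaminate both samples jointly, so the \emph{contaminated} samples need not be independent, as they are in \cite{KP}.
\end{remark}

\section{Computational limits under contamination}\label{sec:lower}

\subsection{Low-degree statistics}

Regard the data as an $n\times d$ matrix with one column per hypothesis. For positive integers $t$ and $D$, let $\mc F_{t,D}$ be the linear span of
\begin{enumerate}
\item all functions of at most $D$ columns that are square integrable under the law $Q$ below, and
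\item all polynomials of degree at most $2tD$ in the entries.
\end{enumerate}
The second class is the usual one in the low-degree method, where degree of order $\log(d)$ serves as a proxy for polynomial time. Classes of the first kind were studied by \cite{BBHLS} and \cite{Kun}. The space $\mc F_{t,D}$ contains every square integrable $U$-statistic of order $D$ in the columns, however complicated its kernel. Examples are $\tr(H(w)^D)$ for fixed $w$, and the trace of the $D$-th power of a quantile-winsorized covariance matrix.

\subsection{A hard instance and its consequences}

Let $\Pi$ be the $n\times n$ matrix that subtracts from a vector the average of its entries.

\begin{proposition}\label{prop:hard}
Let $k,t,D$ be positive integers with $\sqrt{ntD}\le k\le n/2$. Let $\xi\ge1$ and $p>0$ satisfy $p(75\xi)^t\le1/4$, and define $\theta>0$ by $\theta^2=2t\xi k/(n(n-k))$. There are distributions $P$ and $Q$ of a matrix $\mathbf X\in\R^{n\times d}$ with the following properties.
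\begin{enumerate}
\item $P$ arises by drawing the $\mu_j$ independently, equal to $0$ with probability $1-p$ and to $\pm\theta$ with probability $p/2$ each, drawing $n$ observations from $\mathsf N_d(\mu,I_d)$, and letting an adversary replace $k$ of them.
\item Under $Q$, the matrix $\Pi\mathbf X$ is distributed as if $\mathbf X$ had i.i.d.~standard normal entries.
\item For an absolute constant $C_2$, if $\mf r:=C_2\xi^2tD/n\le1$, then every $f\in\mc F_{t,D}$ satisfies
\begin{equation}\label{eq:ld}
(\E_Pf-\E_Qf)^2\le\left[\exp\left(dp^2\mf r^{t+1}\right)-1\right]\Var_Q(f).
\end{equation}
\end{enumerate}
\end{proposition}

The law $Q$ is not that of pure noise. Averaged over the hypotheses, two clean observations have covariance $p\theta^2$, and the adversary cannot undo this. What the adversary can do is to give the replaced observations the same joint moments as the clean ones, up to order $2t+1$. Moments of these orders then say nothing about which observations are clean.

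\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:asy} hold, fix $\eps\in(0,\beta_0)$, and suppose that
\[
\theta^2:=\eb\,\rho^{1-\beta_0+\eps}\ge\rho .
\]
Put $D:=\lfloor\rho^{-\eps}\rfloor$. There are distributions $P$ and $Q$ on $\R^{n\times d}$ with the following properties.
\begin{enumerate}
\item Uniformly over $f\in\mc F_{t_n,D}$, it holds that $(\E_Pf-\E_Qf)^2\le d^{-\eps+o(1)}\Var_Q(f)$.
\item Let $\hat R$ be any procedure such that
\[
\P\left(\FDP(\hat R)\le1/2\ \text{ and }\ |S_\theta\setminus\hat R|\le|S_\theta|/2\right)\to1
\]
when $X_i\sim\mathsf N_d(\mu,I_d)$, uniformly over all $\mu\in\{0,\pm\theta\}^d$ with $s\le|S_\theta|\le3s$ and all adversaries obeying~\eqref{eq:cont}. Then one call of $\hat R$ and one singular value computation yield a test between $P$ and $Q$ whose two error probabilities tend to zero.
\end{enumerate}
\end{theorem}

Here $\theta=\theta_*\rho^{\eps/2}$, so the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree. The polynomials covered have degree up to $\log(d)\rho^{-\eps+o(1)}$, which exceeds the usual benchmark by a power of $n$. The hard instance is Gaussian with known covariance matrix. Heavy tails and local dependence, as permitted in Theorem~\ref{thm:upper}, therefore do not affect the exponent.

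\section{Conclusion}

Pooling information across hypotheses allows false discovery control in polynomial time under far more contamination than coordinatewise methods can bear. The exponent of the signal strength required is given by~\eqref{eq:star}, and it is matched by a low-degree lower bound. Above the contamination level $\rho^{\beta_0}$, it differs from the exponent attainable by exhaustive search.

Several questions remain open. Our finite sample bounds need not match if $d$ is a non-integer power of $n$, or if $\beta>1/2$ and $m<3$. For $\beta<1/2$ we know of no reduction from a standard hardness assumption. Finally, the constants $C_0$ and $C_1$ that our proofs deliver are large, and applications would call for a data-driven calibration.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}\label{app:aux}

We write $\|\cdot\|_{\rm op}$ for the spectral norm and $|\cdot|_2$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change from line to line. By the Schur product theorem, the entrywise product of positive semi-definite matrices is positive semi-definite, and is monotone in each factor with respect to $\preceq$. In particular,
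\begin{equation}\label{eq:schur}
\|A\odot B\|_{\rm op}\le\max_jA_{j,j}\,\|B\|_{\rm op}\qquad\text{for }A,B\succeq0.
\end{equation}
Note also that $\|\cdot\|_{\mc V}$ is subadditive and monotone. The next statement is a consequence of the matrix Chernoff inequality, Theorem~1.1 in \cite{Tro}.

\begin{lemma}\label{lem:chernoff}
Let $A_j$ be finitely many independent positive semi-definite $N\times N$ matrices with $\|A_j\|_{\rm op}\le R$. Then $\P(\|\sum_jA_j\|_{\rm op}\ge x)\le Ne^{-x/R}$ for every $x\ge e^2\|\sum_j\E A_j\|_{\rm op}$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $v\in\R^d$ satisfy $\|vv'\|_{\mc V}\le a$. If $y>0$ and $y^2\ge2\lambda a$, then at most $2a/y^2$ coordinates satisfy $|v_j|\ge y$.
\end{lemma}

\begin{proof}
Suppose there are $r\ge1$ such coordinates. Let $u_j$ be the sign of $v_j$ on these, and zero elsewhere. Then $uu'/(r+\lambda r^2)\in\mc V$, so that $r^2y^2\le a(r+\lambda r^2)\le ar+r^2y^2/2$.
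\end{proof}

For $v\in\R^d$, let $\|v\|$ be the $\ell_{2t}$-norm in the dense configuration, and $\max_{V\in\mc V}(v'Vv)^{1/2}$ in the sparse one. In both cases,
\begin{equation}\label{eq:vnorm}
\|v\|^{2t}=\|v^{\odot t}(v^{\odot t})'\|_{\mc V}.
\end{equation}

\begin{lemma}\label{lem:norm}
The function in~\eqref{eq:tn} is a norm. It does not increase if the rows of $A$ are multiplied by numbers in $[-1,1]$, and $\|\sum_iA_i\|\le\tn A\le\sum_i\|A_i\|$.
\end{lemma}

\begin{proof}
In the sparse configuration, this follows from the triangle inequality for $|V^{1/2}\cdot|_2$. Consider the dense configuration and fix $\tilde\E\in\mc E$. The second derivative of $a\mapsto\tilde\E(\sigma'a)^{2t}$ in direction $b$ is $2t(2t-1)\tilde\E[((\sigma'a)^{t-1}\sigma'b)^2]\ge0$. Thus $A\mapsto\sum_j\tilde\E(\sigma'A_{\cdot j})^{2t}$ is convex, non-negative, even, and homogeneous of degree $2t$. Its $2t$-th root is therefore a seminorm, and so is the maximum over $\mc E$.

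The set $\mc E$ is invariant under sign changes of the $\sigma_i$. Hence $\tn\cdot$ is invariant under sign changes of rows, and convexity gives the contraction property. Evaluation at $\sigma=(1,\dots,1)$ belongs to $\mc E$, which gives the lower bound, and with it $\tn A\ge\max_i\|A_i\|$. A matrix whose only non-zero row is $A_i$ has norm $\|A_i\|$, because $\sigma_i^{2t}=1$. This gives the upper bound.
\end{proof}

\section{Proofs for results in Section~\ref{sec:upper}}\label{app:upper}

Let $Z_i:=\phi_M(X_i)-\nu$, and let $Z$ be the matrix with these rows. Then $\E Z_{i,j}=0$, $\E Z_{i,j}^2\le1$, and $|Z_{i,j}|\le2M$. Put
\[
\bar Z_l:=\frac1{n_0}\sum_{i\in I_l}Z_i,\qquad \Gamma_l:=\frac1{n_0}\sum_{i\in I_l}Z_iZ_i',
\]
and note that $Kn_0\ge n/2$. A greedy colouring of the dependency graph splits $[d]$ into at most $\kappa$ classes, within each of which the columns of $Z$ are mutually independent. The next lemma concerns the clean sample only. Everything after it is deterministic.

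\begin{lemma}\label{lem:event}
There is an absolute constant $C_*\ge1$ such that, under Assumption~\ref{ass:set}, the following hold with probability at least $1-1/d$.
\begin{enumerate}
\item[(a)] $K^{-1}\sum_{l}|\bar Z_{l,j}|\le C_*\rho^{1/2}$ for every $j\in[d]$.
\item[(b)] $\|\bigodot_{l\in L}\Gamma_l\|_{\mc V}\le C_*^t\,n^{t-|L|}\,\mf N$ for every $L\subseteq[K]$ with $1\le|L|\le t$.
\item[(c)] $\tn Z^{2t}\le C_*^t\,n^{2t}\,\mf N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use at most four events, and choose the constants such that each fails with probability at most $1/(4d)$.

The quantity $n_0\sum_l|\bar Z_{l,j}|$ is the maximum of $2^K\le d^6$ signed sums of the $Z_{i,j}$. By Bernstein's inequality and a union bound, these sums are at most $C(\sqrt{n\log(d)}+M\log(d))\le Cn\rho^{1/2}$ for all $j$. This proves~(a). The variables $Z_{i,j}^2$ and their variances are bounded by $4M^2\le4n/\log(d)$. The same argument therefore gives
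\begin{equation}\label{eq:col}
\max_j|Z_{\cdot j}|_2^2\le Cn.
\end{equation}

\emph{Sparse configuration.} Let $I$ be one of the eight blocks or $[n]$, and $\Gamma:=|I|^{-1}\sum_{i\in I}Z_iZ_i'$. If $j\ne k$ are not adjacent, then $Z_{i,j}Z_{i,k}$ has mean zero and variance at most one, and is bounded by $4\rho^{-1/2}$. By Bernstein's inequality, $|\Gamma_{j,k}|\le C\rho^{1/2}$ for all such pairs and all nine sets $I$. The other entries, at most $\kappa$ in each row, are bounded by $C$ on~\eqref{eq:col}. As $|V_{j,k}|\le(V_{j,j}+V_{k,k})/2$, every $V\in\mc V$ satisfies
\[
\tr(\Gamma V)\le C\kappa\tr(V)+C\rho^{1/2}\sum_{j,k}|V_{j,k}|\le C\kappa.
\]
This is~(b). Taking $I=[n]$ and applying the Cauchy--Schwarz inequality gives~(c).

\emph{Dense configuration, part (b).} Fix $L$, and let $y_j:=\bigotimes_{l\in L}n_0^{-1/2}(Z_{i,j})_{i\in I_l}$, a vector of dimension $n_0^{|L|}\le d^t$. The Gram matrix of $y_1,\dots,y_d$ is $\bigodot_{l\in L}\Gamma_l$, so its norm equals $\|\sum_jy_jy_j'\|_{\rm op}$. The observations are independent and centered, whence $\E y_jy_j'\preceq n_0^{-|L|}I$. On~\eqref{eq:col},
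\[
|y_j|_2^2=\prod_{l\in L}(\Gamma_l)_{j,j}\le\exp\Big(\sum_{l\in L}(\Gamma_l)_{j,j}\Big)\le\exp(Cn/n_0)\le C^t=:R.
\]
Apply Lemma~\ref{lem:chernoff} to the matrices $y_jy_j'\mathbf 1\{|y_j|_2^2\le R\}$ within each class, with $x=e^2dn_0^{-|L|}+CRt\log(d)$. Take a union bound over the at most $d$ classes and the at most $d^6$ sets $L$, and add up the classes. This gives $\|\sum_jy_jy_j'\|_{\rm op}\le\kappa x$. Since $n_0^{-|L|}\le n^{t-|L|}(16t/n)^t$, we obtain~(b).

\emph{Dense configuration, part (c).} Write $\sigma_A:=\prod_{i\in A}\sigma_i$. Let $c_j\in\R^N$ be the coefficient vector of $\sigma\mapsto(\sigma'Z_{\cdot j})^t$ in the basis $(\sigma_A)_{|A|\le t}$, where $N\le(en/t)^t$. For $\tilde\E\in\mc E$, the matrix $\Xi:=(\tilde\E\sigma_A\sigma_B)_{A,B}$ is positive semi-definite with unit diagonal, and $\tilde\E(\sigma'Z_{\cdot j})^{2t}=c_j'\Xi c_j$. In particular, $|\tilde\E\sigma_A|\le1$ whenever $|A|\le2t$.

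On~\eqref{eq:col}, Parseval's identity and Khintchine's inequality give $|c_j|_2^2\le(2t|Z_{\cdot j}|_2^2)^t\le(Ctn)^t=:R$. For a class $J$, let $\Omega_J:=\sum_{j\in J}\E c_jc_j'+CRt\log(d)I_N$. Apply Lemma~\ref{lem:chernoff} with $x=e^2$ to the matrices
\[
\Omega_J^{-1/2}c_jc_j'\Omega_J^{-1/2}\mathbf 1\{|c_j|_2^2\le R\},\qquad j\in J,
\]
whose norms are at most $1/(Ct\log(d))$. With a union bound, we get $\sum_{j\in J}c_jc_j'\preceq e^2\Omega_J$ for every class. As $\tr(\Xi)=N$,
\begin{equation}\label{eq:sos}
\tn Z^{2t}\le e^2\max_{\tilde\E\in\mc E}\sum_j\E\,\tilde\E(\sigma'Z_{\cdot j})^{2t}+C\kappa Rt\log(d)N.
\end{equation}
Expand the power, and use $|\tilde\E\sigma_A|\le1$, $\E Z_{i,j}=0$, and $|\E Z_{i,j}^r|\le(2M)^{r-2}$ for $r\ge2$. This shows that $\E\,\tilde\E(\sigma'Z_{\cdot j})^{2t}$ is at most $(2t)!$ times the coefficient of $y^{2t}$ in
\[
\Big(1+\sum_{r\ge2}(2M)^{r-2}y^r/r!\Big)^n.
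\]
Evaluate this series at $y=\sqrt{t/n}/2$, for which $2My\le1$ because $t\le\log(d)$. We obtain the bound $(2t)!\,y^{-2t}e^{ny^2}\le(Ctn)^t$. Hence~\eqref{eq:sos} is at most $C^tn^{2t}[d(t/n)^t+\kappa\log(d)]$, which proves~(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}:]
Set $C_0:=2^9e^2C_*$ and work on the event of Lemma~\ref{lem:event}. Let $\mc B:=\{i:\tilde X_i\ne X_i\}$ and $\mc G:=[n]\setminus\mc B$, so that $Y_i=\nu+Z_i$ for $i\in\mc G$. In both algorithms, an iteration removes from observation $i$ an amount of weight proportional to $w_i\tau_i\ge0$. In total, at most $\eb n$ can be removed from $\mc B$.

\medskip
\textbf{Case 1: $\eb\le1/(160\log(n))$.} Put $\delta:=80\eb\log(n)\le1/2$. We shall use that, for weights with sum $W$ and vectors $v_i$ with weighted average $\bar v$,
\begin{equation}\label{eq:pairs}
\sum_{i<k}w_iw_k(v_i-v_k)(v_i-v_k)'=W\sum_iw_i(v_i-\bar v)(v_i-\bar v)'\preceq W\sum_iw_iv_iv_i'.
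\end{equation}

\emph{Step 1: the filter removes little weight.} Write $\hat\Sigma_l=\hat\Sigma_l^g+\hat\Sigma_l^b$, where $\hat\Sigma_l^g$ collects the pairs in~\eqref{eq:H} with both indices in $\mc G$. By~\eqref{eq:pairs}, $\hat\Sigma_l^g\preceq\Gamma_l$, and the diagonal entries of $\hat\Sigma^b_l\preceq\hat\Sigma_l$ are at most $M^2\le n$. Expand
\[
H(w)=\sum_{|L|=t}\ \sum_{L_b\subseteq L}\Big(\bigodot_{l\in L_b}\hat\Sigma_l^b\Big)\odot\Big(\bigodot_{l\in L\setminus L_b}\hat\Sigma_l^g\Big).
\]
Consider a term with $|L_b|<t/\log(n)$. By~\eqref{eq:schur} and Lemma~\ref{lem:event}(b), its $\|\cdot\|_{\mc V}$-norm is at most
\[
n^{2|L_b|}C_*^t\mf N\le e^{2t}C_*^t\mf N.
\]
[In the sparse configuration $L_b=\emptyset$, so that~\eqref{eq:schur} is not needed.] There are at most $2^{9t}$ terms. Those with $|L_b|<t/\log(n)$ hence have total norm at most $\Lambda$, for every $w\in[0,1]^n$.

In an iteration of Algorithm~\ref{alg:1}, we have $\Phi:=\tr(H(w)V)>2\Lambda$. As a function of $w$, $\Phi$ is a sum of products of $2t$ distinct weights. The coefficients have the form $v'Vv$ and are thus non-negative. Therefore $\sum_iw_i\tau_i=2t\Phi$, while $\sum_{i\in\mc B}w_i\tau_i$ counts each product as often as it contains an index from $\mc B$. Every product in the term $(L,L_b)$ contains at least $|L_b|$ such indices. It follows that
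\[
\sum_{i\in\mc B}w_i\tau_i\ge\frac t{\log(n)}(\Phi-\Lambda)\ge\frac1{4\log(n)}\sum_iw_i\tau_i.
\]
The total weight removed is hence at most $4\eb n\log(n)$.

\emph{Step 2: regular blocks.} From now on, $w$ is the final weight vector, so $\|H(w)\|_{\mc V}\le2\Lambda$. Put $w_i^g:=w_i\mathbf 1\{i\in\mc G\}$. By Step~1,
\[
\sum_i(1-w_i^g)\le5\eb n\log(n)\le\delta Kn_0/8.
\]
Call block $l$ \emph{regular} if $\sum_{i\in I_l}(1-w_i^g)\le\delta n_0$. At most $K/8=t$ blocks are not regular. A regular block has $W_l^g:=\sum_{i\in I_l}w_i^g\ge n_0/2$ and $|I_l\cap\mc B|\le\delta n_0$. For such a block, define
\[
a_l:=\frac1{W_l^g}\sum_{i\in I_l\cap\mc B}w_i(Y_i-\bar Y_l),\qquad
b_l:=\frac1{W_l^g}\sum_{i\in I_l}(1-w_i^g)Z_i.
\]
From $\sum_{i\in I_l}w_i(Y_i-\bar Y_l)=0$ we get
\begin{equation}\label{eq:dec}
\bar Y_l-\nu=a_l-b_l+(n_0/W_l^g)\bar Z_l.
\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:pairs} give
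\[
a_la_l'\preceq\frac{\delta n_0}{(W_l^g)^2}\cdot\frac{n_0^2}{W_l^g}\,\hat\Sigma_l\preceq8\delta\,\hat\Sigma_l,\qquad
b_lb_l'\preceq\frac{\delta n_0}{(W_l^g)^2}\,n_0\Gamma_l\preceq4\delta\,\Gamma_l.
\]
Let $L$ be a set of $t$ reg\-u\-lar blocks, and let $v$ be either $\bigodot_{l\in L}a_l$ or $\bigodot_{l\in L}b_l$. Use the monotonicity of entrywise products, together with $\bigodot_{l\in L}\hat\Sigma_l\preceq H(w)$ in the first case and Lemma~\ref{lem:event}(b) in the second. This yields
\begin{equation}\label{eq:v}
\|vv'\|_{\mc V}\le2(8\delta)^t\Lambda.
\end{equation}

\emph{Step 3: counting.} Let $C_1\ge64C_*$ and $z\ge C_1\mf z\ge C_1\rho^{1/2}$, and suppose that $|\hat\mu_j-\nu_j|\ge z/2$. Then $|\bar Y_{l,j}-\nu_j|\ge z/2$ for at least $4t$ blocks. At most $t$ of them are not regular. By Lemma~\ref{lem:event}(a), at most $t$ of them have $|\bar Z_{l,j}|>z/8$. By~\eqref{eq:dec}, the remaining ones, at least $2t$ in number, satisfy $|a_{l,j}|+|b_{l,j}|\ge z/4$. Hence $|v_j|\ge(z/8)^t$ for one of the at most $2^{8t+1}$ vectors $v$ in~\eqref{eq:v}.

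By Lemma~\ref{lem:count}, the number of such $j$ is at most
\[
2^{8t+1}\times4(8\delta)^t\Lambda\,(8/z)^{2t}.
\]
As $\delta\le80\mf e$, this is at most $\mf F(z)$ if $C_1$ is large enough. The condition of Lemma~\ref{lem:count} is void in the dense configuration. In the sparse one it reads $(z/8)^2\ge32C_0\delta\rho^{1/2}$, which follows from $z^2\ge C_1^2\mf e\rho^{1/2}$ for large $C_1$.

\medskip
\textbf{Case 2: $\eb>1/(160\log(n))$.} Put $c:=1-2\eb$ and $\Lambda_1:=n\Lambda^{1/(2t)}$, so that $\tn Z\le\Lambda_1$ by Lemma~\ref{lem:event}(c). For the current weights in Algorithm~\ref{alg:2}, let
\[
\Phi:=\tn{A(w)},\qquad\Delta:=\bar Y(w)-\nu,\qquad W^g:=\sum_{i\in\mc G}w_i.
\]
The rows of $A(w)$ sum to zero. Changing the signs of the rows in $\mc B$ and using Lemma~\ref{lem:norm}, we get
\begin{equation}\label{eq:flip}
\Phi\ge2\Big\|\sum_{i\in\mc G}w_i(Z_i-\Delta)\Big\|\ge2W^g\|\Delta\|-2\Lambda_1.
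\end{equation}
The subgradient satisfies $\tr(U'A(w))=\Phi$, and $\tr(U'A)\le\tn A$ for all $A$. Thus $\sum_iw_i\tau_i\ge\Phi$. Moreover, $\sum_{i\in\mc G}w_i\tau_i$ is at most the norm of the matrix with rows $w_i\mathbf 1\{i\in\mc G\}(Z_i-\Delta)$. As long as $\Phi>12\Lambda_1/c$, Lemma~\ref{lem:norm} and~\eqref{eq:flip} therefore give
\[
\sum_{i\in\mc G}w_i\tau_i\le\Lambda_1+W^g\|\Delta\|\le\frac\Phi2+2\Lambda_1\le\frac{1+c/3}2\sum_iw_i\tau_i.
\]
Each iteration hence removes at most $(1+c/3)/(1-c/3)\le1+c$ times as much weight from $\mc G$ as from $\mc B$. Consequently $W^g\ge(1-\eb)n-(1+c)\eb n\ge cn/2$ throughout.

At termination, \eqref{eq:flip} yields $\|\Delta\|\le14\Lambda^{1/(2t)}/c^2$. In the present case $c^{-4}\le160\mf e$, so that $\|\Delta\|^{2t}\le(C\mf e)^t\Lambda$. Now~\eqref{eq:count} follows for large $C_1$ from~\eqref{eq:vnorm} and Lemma~\ref{lem:count} with $v=\Delta^{\odot t}$ and $y=(z/2)^t$. The condition of that lemma is checked as in Step~3.
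\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}:]
If $|\mu_j|\le1/2\le M/2$, then
\[
|\nu_j-\mu_j|\le\E(|X_{1,j}-\mu_j|-M/2)_+\le(2/M)^{m-1}\le4\mf z.
\]
For a fixed law of $X_{1,j}-\mu_j$, the value $\nu_j$ is non-decreasing in $\mu_j$. Hence $|\nu_j|\ge\theta-4\mf z$ whenever $j\in S_\theta$ and $\theta\le1/2$. Note that $4\mf z\le z/2$ for $z\ge C_1\mf z$.

Work on the event~\eqref{eq:count}. If $z\ge C_1\mf z$, $j\in R(z)$, and $\mu_j=0$, then $|\hat\mu_j-\nu_j|\ge z/2$. Thus $R(z)$ contains at most $\mf F(z)$ true null hypotheses, which proves the first statement.

For the second, let $z:=\theta/2$. Condition~\eqref{eq:power} gives $z\ge C_1\mf z$ and $\mf F(z)\le\gamma sC_1^{-t}\le\gamma s/2$. Every $j\in S_\theta\setminus R(z)$ has $|\nu_j|\ge3z/2$ and $|\hat\mu_j|<z$, so there are at most $\gamma s/2$ of them. It follows that $|R(z)|\ge s/2$ and $\mf F(z)\le\gamma|R(z)|$. Therefore $R(z)\subseteq\hat R$, which proves the second statement.

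Under Assumption~\ref{ass:asy}, we eventually have $t_n\le\log(d)$, and
\begin{equation}\label{eq:asy}
\log(n)=\rho^{o(1)},\qquad t_n/n=\rho^{1+o(1)},\qquad d^{-1/t_n}=\rho^{1+o(1)}.
\end{equation}
In particular, $\mf e=\eb\rho^{o(1)}$. In the dense configuration with $t=t_n$, we get $\mf N=d^{o(1)}$ and $(\mf N/(\gamma s))^{1/t}=\rho^{1-\beta+o(1)}$. In the sparse configuration with $m=3$, we have $\mf z=\rho^{1/2}+\mf e^{1/2}\rho^{1/4}$, and eventually $\mf N/(\gamma s)\le1/n\le\rho$. In both cases, the right-hand side of~\eqref{eq:power} is at most $\theta_*\rho^{o(1)}$. Finally, both filters stop after at most $n$ iterations, and $(en/t_n)^{t_n}=d^{1+o(1)}$. This gives the claim on the running time.
\end{proof}

\section{Proofs for results in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:hard}:]
Put $T:=\sqrt{2t\xi}$ and $\eta:=k/n\le1/2$. For a function $g$ on $\R$, norms refer to the standard Gaussian measure, and $\hat g_l$ are the coefficients of $g$ in the orthonormal Hermite basis. For $r\in[0,1]$, let
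\[
(U_rg)(x):=\E\,g\big(rx+\sqrt{1-r^2}\,G\big),\qquad G\sim\mathsf N(0,1).
\]
These operators satisfy $U_rU_{\tilde r}=U_{r\tilde r}$, preserve Gaussian means, and do not increase the supremum norm.

\emph{Step 1: a bounded function with prescribed moments.} Let
\[
g_0(x):=p\,\big[e^{-T^2/2}\cosh(Tx)-1\big].
\]
Its Hermite coefficient of order $l$ equals $pT^l/\sqrt{l!}$ for even $l\ge2$, and zero otherwise. Let $f$ be a polynomial of degree at most $2t+1$. Gaussian hypercontractivity \citep[Chapter~5]{Jan} states that $\|f\|_4\le3^{(2t+1)/2}\|f\|_2$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this gives $\|f\|_2\le3^{2t+1}\|f\|_1$. Since $\sum_{l\le2t}T^{2l}/l!\le(e\xi)^{2t}$,
\[
|\E\,g_0(G)f(G)|\le p(e\xi)^t\|f\|_2\le p(75\xi)^t\|f\|_1.
\]
By the Hahn--Banach theorem, there is a measurable function $q$ with $\E\,q(G)f(G)=\E\,g_0(G)f(G)$ for all such $f$, and
\[
\sup|q|\le p(75\xi)^t\le1/4.
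\]
Thus $g:=g_0-q$ has $\hat g_l=0$ for $l\le2t+1$. Let $\tilde q:=U_{\sqrt{\eta/(1-\eta)}}\,q$. Both $q$ and $\tilde q$ have Gaussian mean zero and are bounded by $1/4$.

\emph{Step 2: the two distributions.} For $B\subseteq[n]$ with $|B|=k$, define
\[
u_B:=\sqrt{\frac n{k(n-k)}}\,(\eta\mathbf 1-\mathbf 1_B).
\]
This is a unit vector orthogonal to $\mathbf 1$, and the entries of $Tu_B$ outside $B$ equal $\theta$. For a column $x\in\R^n$, write $y:=\mathbf 1'x/\sqrt n$ and $h_B:=u_B'x$. Let $\varphi$ be the density of $\mathsf N_n(0,I_n)$.

To define $P$, draw $B$ uniformly and, independently, $\mu$ as in the statement. Then draw the columns independently. If $\mu_j=\pm\theta$, column $j$ has law $\mathsf N_n(\pm Tu_B,I_n)$. If $\mu_j=0$, it has density
\begin{equation}\label{eq:nullcol}
\varphi(x)\left[1+\frac{\tilde q(y)-q(h_B)}{1-p}\right],
\end{equation}
which is non-negative because $p\le1/2$.

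Let $\zeta:=\sum_{i\notin B}x_i/\sqrt{n-k}$ and $\tilde\zeta:=\sum_{i\in B}x_i/\sqrt k$. Then
\[
y=\sqrt{1-\eta}\,\zeta+\sqrt\eta\,\tilde\zeta,\qquad h_B=\sqrt\eta\,\zeta-\sqrt{1-\eta}\,\tilde\zeta.
\]
Under $\varphi$, the conditional mean of $\tilde q(y)-q(h_B)$ given $(x_i)_{i\notin B}$ is therefore
\[
(U_{\sqrt{1-\eta}}\,\tilde q)(\zeta)-(U_{\sqrt\eta}\,q)(\zeta)=0.
\]
So~\eqref{eq:nullcol} is a density under which the entries outside $B$ are i.i.d.~standard normal. Given $\mu$ and $B$, the rows outside $B$ are hence i.i.d.~$\mathsf N_d(\mu,I_d)$. An adversary generates $P$ by choosing $B$ and redrawing the rows in $B$ from their conditional distribution given the others. This proves the first property.

Let $Q$ have i.i.d.~columns with density $\varphi(x)[1+\tilde q(y)]$. Under $\varphi$, the vector $\Pi x$ is independent of $y$, which proves the second property.

\emph{Step 3: an orthogonal expansion.} Given $B$ only, the columns are i.i.d.~under $P$, with density $\varphi(x)[1+\tilde q(y)+g(h_B)]$. Put $\psi_B(x):=g(h_B)/(1+\tilde q(y))$, which is square integrable with mean zero under $Q$. Denoting the columns by $x_j$, we have
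\[
\frac{dP}{dQ}=\sum_{A\subseteq[d]}\Psi_A,\qquad\Psi_A:=\E_B\prod_{j\in A}\psi_B(x_j).
\]
The $\Psi_A$ are orthogonal in $L^2(Q)$. With independent copies $B_1,B_2$ of $B$ and $\chi:=\E_Q[\psi_{B_1}(x_1)\psi_{B_2}(x_1)]$, they satisfy $\E_Q\Psi_A^2=\E\chi^{|A|}$.

Every $f\in\mc F_{t,D}$ is orthogonal to $\Psi_A$ if $|A|>D$. Indeed, a function of $D$ columns does not depend on some $x_j$ with $j\in A$. Likewise, a monomial of degree at most $2tD$ has degree at most $2t$ in some $x_j$ with $j\in A$. The integral over that column vanishes, because under $\varphi$ the conditional mean of this factor given $h_B$ is a polynomial of degree at most $2t$ in $h_B$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E_Pf-\E_Qf)^2\le\Var_Q(f)\sum_{l=1}^D\binom dl\E\chi^l\le\Var_Q(f)\left[\exp(d\|\chi\|_{L^D})-1\right].
\end{equation}

\emph{Step 4: bounding $\chi$.} Let $\omega:=u_{B_1}'u_{B_2}$. Under $\varphi$, the variable $y$ is independent of $(h_{B_1},h_{B_2})$, a standard Gaussian pair with correlation $\omega$. Hence $\chi=\E[1/(1+\tilde q(G))]\sum_l\hat g_l^2\omega^l$. Using $\hat g_l^2\le2p^2T^{2l}/l!+2\hat q_l^2$ and $|\omega|\le1$, we get
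\begin{equation}\label{eq:chi}
|\chi|\le3p^2\sum_{l\ge2t+2}\frac{(T^2|\omega|)^l}{l!}+3p^2(75\xi)^{2t}|\omega|^{2t+2}.
\end{equation}
Next,
\[
\omega=\frac n{k(n-k)}\left(|B_1\cap B_2|-\frac{k^2}n\right).
\]
By Theorem~4 in \cite{Hoe}, expectations of convex functions of the hypergeometric variable $|B_1\cap B_2|$ are at most those under the binomial law with parameters $k$ and $k/n$. Bernstein's inequality for the latter gives $\|\omega\|_{L^r}\le C(\sqrt{r/n}+r/k)$ for all $r\ge1$. Since $k\ge\sqrt{ntD}$, it follows that
\[
\|\omega\|_{L^{lD}}\le(l/t)\,v\quad\text{for every }l\ge t,\qquad\text{where }v:=2C\sqrt{tD/n}.
\]
Choose $C_2$ such that $\mf r=(600\xi v)^2$, and suppose that $\mf r\le1$. Applying Minkowski's inequality to~\eqref{eq:chi}, with $l!\ge(l/e)^l$ and $2t+2\le4t$, we obtain
\[
\|\chi\|_{L^D}\le3p^2\sum_{l\ge2t+2}(2e\xi v)^l+3p^2(300\xi v)^{2t+2}\le9p^2(300\xi v)^{2t+2}\le p^2\mf r^{t+1}.
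\]
Together with~\eqref{eq:cs}, this proves~\eqref{eq:ld}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}:]
We apply Proposition~\ref{prop:hard} with
\[
t:=t_n,\qquad k:=\lfloor\eb n\rfloor,\qquad p:=2s/d,\qquad\xi:=\frac{\theta^2n(n-k)}{2tk}.
\]
The condition $\theta^2\ge\rho$ gives $\eb\ge\rho^{1/2-\eps}$. Thus, for large $n$, we have $k\ge\eb n/2$ and
\[
k^2\ge n^2\rho^{1-2\eps}/4\ge n^2\rho^{1-\eps}\ge ntD.
\]
By~\eqref{eq:asy}, $\xi=\rho^{-\beta_0+\eps+o(1)}\to\infty$, and
\[
p(75\xi)^t=d^{-\beta+\beta_0-\eps+o(1)}\to0,\qquad\mf r=\rho^{1-2\beta_0+\eps+o(1)}\to0.
\]
The proposition is therefore applicable for large $n$. The first statement follows from~\eqref{eq:ld} and
\[
dp^2\mf r^{t+1}\le dp^2\mf r^t=d^{2\beta_0-2\beta-\eps+o(1)}\le d^{-\eps+o(1)}.
\]

For the second statement, recall that $T^2=2t\xi$, so that $T^2/\log(d)=\rho^{-\beta_0+\eps+o(1)}\to\infty$. Let $\mathbf X_R$ consist of the columns with indices in $R$. Our test decides for $P$ if and only if
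\[
|\hat R|\le6s\qquad\text{and}\qquad\|\Pi\mathbf X_{\hat R}\|_{\rm op}^2\ge sT^2/8.
\]

Under $P$, we have $s\le|S_\theta|\le3s$ with probability tending to one. By the assumption on $\hat R$, the same then holds for $|\hat R|\le6s$ and $|\hat R\cap S_\theta|\ge s/2$. Moreover, $|u_B'x_j|\ge T/2$ for all $j\in S_\theta$, with probability at least $1-de^{-T^2/8}\to1$. On these events, since $\Pi u_B=u_B$,
\[
\|\Pi\mathbf X_{\hat R}\|_{\rm op}^2\ge\sum_{j\in\hat R\cap S_\theta}(u_B'x_j)^2\ge sT^2/8.
\]

To treat $Q$, recall that the spectral norm of an $n\times6s$ standard Gaussian matrix exceeds $\sqrt n+\sqrt{6s}+x$ with probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{DS}. Take $x^2=14s\log(d)$, and use a union bound over the at most $d^{6s}$ sets of $6s$ columns. By the second property in Proposition~\ref{prop:hard} and $n=o(s)$,
\[
\max_{|R|\le6s}\|\Pi\mathbf X_R\|_{\rm op}^2\le Cs\log(d)=o(sT^2)
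\]
with $Q$-probability tending to one. Both error probabilities of the test hence tend to zero.
\end{proof}

\end{document}
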